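# EMBEDDING FAMILIES OF SUBSPACES OF $L_1$ INTO $l_1^N$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let an $n$-dimensional subspace of $L_1$ depend continuously on a point of a compact $k$-dimensional polyhedron, and let $0<\varepsilon\le1$. We show that $(1+\varepsilon)$-embeddings into $l_1^N$ can be chosen continuously with $N\le C(\varepsilon^{-2}n+k)$. This order is optimal when $n^{-1/2}\le\varepsilon\le\varepsilon_0$. In the same range, a continuous rule that $(1+\varepsilon)$-embeds every $L_1$-norm on $\mathbb R^n$ needs $N\ge c\varepsilon^{-2}n^2$, even if it only has to treat norms within a factor 2 of a Euclidean norm. Here $C,c,\varepsilon_0$ are positive universal constants.

## 1. INTRODUCTION

This paper concerns the following question.

(∗) Suppose that an $n$-dimensional subspace $X_t$ of $L_1$ depends continuously on $k$ parameters. How large must $N$ be for there to exist $(1+\varepsilon)$-embeddings $T_t:X_t\to l_1^N$ that depend continuously on $t$?

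By a *family with $k$ parameters* we mean a real vector bundle of rank $n$ over a compact polyhedron $P$ of dimension at most $k$, with a continuous norm for which each fibre $X_t$ is isometric to a subspace of $L_1$. The family is *framed* if it is given by norms $h_t$ on a fixed space $\mathbb R^n$; we call such norms *$L_1$-norms*. A *$D$-embedding* of a family consists of linear maps $T_t:X_t\to l_1^N$, continuous in $t$, with $\|x\|\le\|T_tx\|_1\le D\|x\|$. Let $N(n,k,\varepsilon)$ be the least $N$ for which every family with $k$ parameters has a $(1+\varepsilon)$-embedding into $l_1^N$. The letters $C,c$ stand for positive universal constants, not always the same.

The case $k=0$ is classical. Euclidean spaces were treated in [7], and Schechtman [16] obtained, for $\varepsilon<1/2$,

$$N(n,0,\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)\,n^2.\tag{1}$$

Bourgain, Lindenstrauss and Milman [4] made the bound nearly linear in $n$. By repeatedly discarding a random half of the coordinates, Talagrand [17] showed that $CK(X)^2\varepsilon^{-2}n$ coordinates suffice for a space $X$ with $K$-convexity constant $K(X)$. Recently Reis and Rothvoss [14] removed the factor $K(X)^2$ and proved

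$$N(n,0,\varepsilon)\le C\varepsilon^{-2}n.\tag{2}$$

These constructions involve discrete choices that depend on $X$. One can cover $P$ by $k+1$ sets, each a disjoint union of small open sets, and patch the embeddings of (2) with a partition of unity. This gives

$$N(n,k,\varepsilon)\le C(k+1)\varepsilon^{-2}n.\tag{3}$$

We know of no earlier study of (∗). Families of norms appear in topological approaches to Dvoretzky's theorem [5], but the aim there is to find one good fibre. We show that the cost of the parameters is additive.

**Theorem 1.** *For $n\ge1$, $k\ge0$ and $0<\varepsilon\le1$,*

$$N(n,k,\varepsilon)\le C(\varepsilon^{-2}n+k).\tag{4}$$

Thus (2) remains true, up to the constant, with as many as $\varepsilon^{-2}n$ parameters.

For twisted bundles, the term $k$ is needed for a purely topological reason. In a framed family this reason disappears, and any framed family of Euclidean norms embeds into $l_1^N$ with $N\le C\varepsilon^{-2}n$, whatever $k$ is. For other norms, the geometry of $l_1^N$ creates an obstruction of its own.

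**Theorem 2.** *There is a universal $\varepsilon_0>0$ with the following property. If $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $k\ge0$, there is a framed family with $k$ parameters and $d(X_t,l_2^n)\le2$ whose $(1+\varepsilon)$-embeddings into $l_1^N$ all satisfy*

$$N\ge c\big(\varepsilon^{-2}n+\min(k,\varepsilon^{-2}n^2)\big).\tag{5}$$

*In the same range of $n$ and $\varepsilon$, we have $N(n,k,\varepsilon)\ge c(\varepsilon^{-2}n+k)$ for every $k$.*

The point of (5) is its second term. The first is known up to logarithmic factors [9], and without them for embeddings that select coordinates [1]. The spaces of Theorem 2 have $K(X_t)\le2$, so Talagrand's theorem embeds each of them in dimension $C\varepsilon^{-2}n$. Yet no continuous rule that treats them all can improve on (1) by more than the logarithm.

A version of this obstruction persists at large distortion.

**Theorem 3.** *Consider the family of norms $h_b(x)=\sum_{j\le n}|\langle b_j,x\rangle|$, where $b$ ranges over the orthonormal bases of $\mathbb R^n$ modulo the signs of the $b_j$. If this family has a $D$-embedding into $l_1^N$, then*

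$$N\ge\frac{\lfloor n/2\rfloor^2}{8D^2}.$$

So a continuous rule for all $L_1$-norms with $N$ proportional to $n$ has distortion at least of order $\sqrt n$. This order is attained by replacing the unit ball by its John ellipsoid and using a fixed embedding of $l_2^n$.

## 2. THE CONTINUOUS CHOICE PROCEDURE

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. As in [17], we start in $l_1^M$ and repeatedly remove a fixed proportion of the coordinates. For a subspace $X$ of $l_1^M$ and $s\in\mathbb R^M$, set

$$A_X(s)=\sup_{x\in X,\ \|x\|_1\le1}\Big|\sum_{i\le M}s_i|x_i|\Big|.$$

Suppose all $s_i\ge-1$. Giving the $i$th coordinate the weight $1+s_i$ changes the norm on $X$ by a relative error at most $A_X(s)$, and the coordinates with $s_i=-1$ disappear.

Parameters cause two difficulties. The first is that a random choice that is good for one $t$ will be bad for others. We therefore need a continuous form of the fact that a random variable is sometimes no larger than its mean. We obtain it by counting Morse indices, in the spirit of the Andreotti–Frankel argument [11, §7].

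**Proposition 1.** *Let $\dim P\le k$ and $M\ge2k+4$. Let $q_t$, $t\in P$, be seminorms on $\mathbb R^M$ such that $q_t(y)$ is jointly continuous and $Eq_t(g)\le1$. Then there is a continuous $y:P\to\mathbb R^M$ with $|y(t)|^2=M$ and $q_t(y(t))\le4$.*

*Proof.* Consider first a single seminorm $q$. Put $f(y)=Eq(y+g)$ and $\Sigma=\{y:|y|^2=M\}$. The function $f$ is smooth and convex, $q\le f$, and $f(0)\le1$. Gaussian integration by parts gives

$$\Delta f(y)=E\langle\nabla q(y+g),g\rangle\le Eq(g)\le1.$$

Let $y$ be a critical point of $f|_\Sigma$ with $f(y)\ge3$. Then $\nabla f(y)=\lambda y$, and by convexity $\lambda M\ge f(y)-f(0)\ge2$. The Hessian of $f|_\Sigma$ at $y$ is the restriction of $\nabla^2f(y)-\lambda I$ to $y^\perp$. The restriction of $\nabla^2f(y)$ is positive semidefinite with trace at most 1, so at most $M/2$ of its eigenvalues are $\ge\lambda$. Hence the Hessian has at least $M/2-1\ge k+1$ negative eigenvalues. In particular $\min_\Sigma f<3$.

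Let $a>3$ and $\Omega=\{y\in\Sigma:f(y)<a\}$. We claim that for $0\le j\le k-1$, every continuous map $S^j\to\Omega$ extends to a map of the ball into $\Omega$.

Choose $3<a_1<a_2<a$ with $f<a_1$ on the image of the map. Let $\tilde f$ be a Morse function on $\Sigma$ that is close to $f$ in $C^2$. If it is close enough, then $\tilde f<a_1$ on the image and $\{\tilde f\le a_2\}\subset\Omega$. Moreover, by compactness, all critical points with $\tilde f\ge a_1$ have index at least $k+1$. Take a regular value $a'\in(a_1,a_2)$. Up to homotopy, $\Sigma$ is obtained from $\{\tilde f\le a'\}$ by attaching cells of dimension at least $k+1$ [11, §3]. Thus $\pi_j(\{\tilde f\le a'\})=\pi_j(\Sigma)=0$, which proves the claim.

Now let $f_t$ correspond to $q_t$, and put $\tau=1/(2k+2)$. Triangulate $P$ so finely that $|f_t-f_{t'}|\le\tau$ on $\Sigma$ whenever $t,t'$ lie in one simplex. By induction on $j$ we define $y$ on the $j$-skeleton so that

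$$f_t(y(t))<3+(2j+1)\tau.$$

At a vertex, take a minimum point of $f_t|_\Sigma$. Let $\sigma$ be a $(j+1)$-simplex and $t_0\in\sigma$. Then $y$ maps $\partial\sigma$ into $\{f_{t_0}<3+(2j+2)\tau\}$, and by the claim it extends over $\sigma$ with values in this set. This completes the induction. Finally, $3+(2k+1)\tau<4$. ∎

The second difficulty is that the set of surviving coordinates changes with $t$. The survivors can be moved to fixed positions at the price of $k$ more coordinates.

**Proposition 2.** *Let $\dim P\le k$ and $\tau>0$. Let $w:P\to[0,\infty)^M$ be continuous, with at most $m$ nonzero coordinates at each point. Then there are linear maps $R_t:l_1^M\to l_1^{m+k}$, continuous in $t$, such that*

$$\|R_tx\|_1=\sum_{i\le M}(w_i(t)-\tau)_+|x_i|.$$

*Proof.* Put $N=m+k$. For a set $J$ with $|J|\le N$, let $\mathcal D(J)$ be the space of families $(p_i)_{i\in J}$ of disjointly supported probability vectors in $\mathbb R^N$. This is a deleted product of a simplex. By a lemma of Bárány, Shlosman and Szűcs [2] (see also [3]), it is nonempty and $(N-|J|-1)$-connected.

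Triangulate $P$ so that each $w_i$ oscillates by less than $\tau$ on each simplex. Let $J(\sigma)$ be the set of $i$ for which $w_i>0$ at every vertex of $\sigma$. Then $|J(\sigma)|\le m$, and $J(\sigma)\subset J(\sigma')$ when $\sigma'$ is a face of $\sigma$. Also, $(w_i-\tau)_+$ vanishes on $\sigma$ unless $i\in J(\sigma)$.

Each $\mathcal D(J(\sigma))$ is $(k-1)$-connected. By induction on the dimension of $\sigma$, we can therefore find continuous maps $p^\sigma:\sigma\to\mathcal D(J(\sigma))$ such that $p_i^\sigma=p_i^{\sigma'}$ on each face $\sigma'$, for all $i\in J(\sigma)$. For $t\in\sigma$ set

$$R_tx=\sum_{i\in J(\sigma)}(w_i(t)-\tau)_+\,x_i\,p_i^\sigma(t).$$

These definitions agree on common faces, and the formula for the norm follows from disjointness. ∎

## 3. PROOF OF THEOREM 1

To apply Proposition 1 we need a Gaussian estimate. In general $EA_X(g)$ is not of order $(n/M)^{1/2}$, but this order is reached after a small Euclidean perturbation of $g$. The key idea, that volume behaves convexly when a segment is added to or subtracted from a convex body, is due to Reis and Rothvoss [14]. We combine it with integration by parts.

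**Proposition 3.** *Let $X$ be an $n$-dimensional subspace of $l_1^M$, $n\ge1$, and let $\rho>0$. There is a continuous map $s:\mathbb R^M\to\mathbb R^M$ such that*

$$E|g-s(g)|^2\le3\rho^2M,\qquad EA_X(s(g))\le3\rho^{-1}(n/M)^{1/2}.$$

*Proof.* Let $\mathcal C$ be the open convex cone of all $w\in\mathbb R^M$ with $\sum w_i|x_i|>0$ for every nonzero $x\in X$. It contains $\mathbf 1=(1,\dots,1)$. For $w\in\mathcal C$ put

$$W(w)=\Big\{\xi\in X^*:\ \xi(x)\le\sum_iw_i|x_i|\ \text{ for all }x\in X\Big\},\qquad B(w)=-\log\operatorname{vol}W(w),$$

with volume normalized so that $B(\mathbf 1)=0$. By the Brunn–Minkowski inequality, $B$ is convex. Also $B(rw)=B(w)-n\log r$ for $r>0$. As $w$ approaches a boundary point of $\mathcal C$, the bodies $W(w)$ stay bounded and lie in slabs whose width tends to zero, so $B(w)\to\infty$.

Let $a_i\in X^*$ be the $i$th coordinate functional, and let $r>0$ be small. The body $W(w+re_i)$ contains $W(w)+r[-a_i,a_i]$. The body $W(w-re_i)$ contains every $\xi$ with $\xi+r[-a_i,a_i]\subset W(w)$. So each chord of $W(w)$ parallel to $a_i$ gains at least the length of $2ra_i$ in the first case, and loses at most that length in the second. Integrating over the chords, we find $b_i(w)\ge0$ such that

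$$B(w+re_i)\le B(w)-\log(1+rb_i(w))\tag{6}$$

for small $r$ of either sign. (If $a_i=0$, take $b_i=0$.) Since $B$ is convex, (6) implies that it is differentiable, with $\nabla B=-b$. Homogeneity then gives $\langle b(w),w\rangle=n$.

Put $\lambda=\rho^2M/n$ and $\alpha=\rho(Mn)^{1/2}$. For $u>A_X(s)$ define

$$F(s,u)=\alpha u+B(u\mathbf 1+s)+B(u\mathbf 1-s),$$

and set

$$G(y)=\min_{s,u}\big(\tfrac12|y-s|^2+\lambda F(s,u)\big).$$

The minimum is attained, because $F\ge\alpha u-2n\log(2u)$ and $F$ tends to infinity at the boundary of its domain. The function $G$ is the Moreau envelope of the finite convex function $\lambda\inf_uF(\cdot,u)$. Hence $G$ is convex, the minimizing $s=s(y)$ is unique, and $\nabla G(y)=y-s(y)$ is 1-Lipschitz [13].

At a minimum point write $b^\pm=b(u\mathbf 1\pm s)$. The first order conditions are

$$\sum_i(b_i^++b_i^-)=\alpha,\qquad y-s=\lambda(b^--b^+).$$

Together with $\langle b^\pm,u\mathbf 1\pm s\rangle=n$, they give

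$$\langle y-s,s\rangle=\lambda(\alpha u-2n)\ge\lambda\alpha A_X(s)-2\lambda n.\tag{7}$$

Use $(s\pm re_i,u)$ as a competitor for $G(y\pm re_i)$. By (6),

$$G(y+re_i)+G(y-re_i)-2G(y)\le-\lambda\log\big(1-(rb_i^+)^2\big)-\lambda\log\big(1-(rb_i^-)^2\big).$$

Therefore, almost everywhere,

$$\partial_i^2G\le\min\big(1,\lambda(b_i^++b_i^-)^2\big)\le\lambda^{1/2}(b_i^++b_i^-).$$

Summing over $i$ gives $\Delta G\le\alpha\lambda^{1/2}=\rho^2M$. Integration by parts yields $E\langle g,g-s(g)\rangle=E\Delta G(g)\le\rho^2M$. With (7) we obtain

$$E|g-s(g)|^2+\lambda\alpha\,EA_X(s(g))\le3\rho^2M.$$

Since $\lambda\alpha=\rho^3M(M/n)^{1/2}$, both estimates follow. ∎

Next we produce vanishing weights. The last step of the proof adapts Rothvoss's nearest point argument [15]. We use an orthant in place of the cube, since the usual choice between $s$ and $-s$ is not continuous.

**Proposition 4.** *There are universal constants $\eta>0$ and $C$ with the following property. Let $(X_t)$ be a continuous family of $n$-dimensional subspaces of $l_1^M$ with $k$ parameters, where $M\ge C(k+1)$. Then there is a continuous $s:P\to[-1,\infty)^M$ such that, for each $t$, more than $\eta M$ coordinates of $s(t)$ equal $-1$, and*

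$$A_{X_t}(s(t))\le C(n/M)^{1/2}.$$

*Proof.* Put $\rho=2^{-18}$, $\kappa=\rho^2(M/n)^{1/2}$, and

$$\Phi_t(y,s)=M^{-1}|y-s|^2+\kappa^2A_{X_t}(s)^2.$$

For $I\subset\{1,\dots,M\}$ let

$$q_{t,I}(y)=\min\{\Phi_t(y,s)^{1/2}:\ s_i=0\text{ for }i\in I\}.$$

This is a seminorm bounded by $M^{-1/2}|y|$, and it is jointly continuous in $(t,y)$.

Suppose $|I|\le\eta M$. Let $X'\subset l_1^M$ be the image of $X_t$ when the coordinates in $I$ are set to zero. Take $s=s(g)$ from Proposition 3 applied to $X'$ (or $s=g$ if $X'=0$). Let $s'$ be $s$ with its coordinates in $I$ set to zero. Then $A_{X_t}(s')\le A_{X'}(s)$ and $E|g-s'|^2\le(3\rho^2+\eta)M$. Hence

$$Eq_{t,I}(g)\le5\rho+\eta^{1/2}.$$

Let $q_t$ be the maximum of the $q_{t,I}$ over the at most $(e/\eta)^{\eta M}$ sets with $|I|\le\eta M$. Each $q_{t,I}$ is $M^{-1/2}$-Lipschitz, so Gaussian concentration gives

$$Eq_t(g)\le5\rho+\eta^{1/2}+(2\eta\log(e/\eta))^{1/2}\le6\rho,$$

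once $\eta$ is a small enough universal constant.

Apply Proposition 1 to the seminorms

$$\frac14\Big(\frac{q_t(y)}{6\rho}+M^{-1/4}\|y\|_4+M^{-1/2}\Big|\sum_iy_i\Big|\Big).$$

We get a continuous $y=y(t)$ with

$$|y|^2=M,\qquad q_t(y)\le96\rho,\qquad\|y\|_4\le16M^{1/4},\qquad\Big|\sum_iy_i\Big|\le16M^{1/2}.$$

Hölder's inequality gives $\|y\|_1\ge2^{-8}M$. We may assume $M\ge2^{26}$. The negative part $y^-$ then satisfies $\|y^-\|_1\ge2^{-10}M$, and so $|y^-|\ge2^{-10}M^{1/2}$. Put $z=2^{11}y$. Then $q_t(z)<1$, while the distance from $z$ to $Q=[-1,\infty)^M$ is at least $|z^-|-M^{1/2}\ge M^{1/2}$.

Let $s(t)$ minimize $\Phi_t(z(t),\cdot)$ on $Q$. The minimizer is bounded and, by strict convexity, unique, so it is continuous in $t$. The minimum value is at least 1. Comparison with $s=0$ shows that it is at most $2^{22}$, whence $A_{X_t}(s(t))\le2^{11}/\kappa$.

Finally let $I=\{i:s_i(t)=-1\}$. By convexity, $s(t)$ is still a minimizer when the constraints outside $I$ are dropped. The enlarged domain contains every $s$ that vanishes on $I$. Thus $q_{t,I}(z)\ge1>q_t(z)$, which forces $|I|>\eta M$. ∎

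Apply Proposition 2 to $w=\mathbf 1+s$ with $\tau=(n/M)^{1/2}$. On $X_t$, the map $R_t$ changes norms by a relative error at most $C(n/M)^{1/2}$. Its target has dimension at most $(1-\eta)M+k$. After rescaling, we have proved the following.

**Proposition 5.** *If $M\ge C(n+k)$, a continuous family of $n$-dimensional subspaces of $l_1^M$ with $k$ parameters has a $(1+C(n/M)^{1/2})$-embedding into $l_1^{M'}$, where $M'\le(1-\eta/2)M$.*

We can now prove Theorem 1. Each fibre of the given family embeds into some finite-dimensional $l_1$ space with distortion less than $1+\varepsilon/3$. By local triviality and continuity of the norm, each point of $P$ has a neighbourhood over which the family has a $(1+\varepsilon/3)$-embedding. Take finitely many such embeddings $T_{a,t}$, whose domains cover $P$, and a subordinate partition of unity $(\varphi_a)$. Then $x\mapsto(\varphi_a(t)T_{a,t}x)_a$ is a $(1+\varepsilon/3)$-embedding of the whole family into some $l_1^M$.

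Apply Proposition 5 as long as the ambient dimension exceeds $C_1(\varepsilon^{-2}n+k)$. The dimensions decrease geometrically, so the product of the distortions of these steps is at most $\exp(C\varepsilon C_1^{-1/2})$. For large $C_1$ this is at most $1+\varepsilon/3$, and (4) follows. ∎

## 4. PROOF OF THE LOWER BOUNDS

The norms in our examples are built from vectors $b_\nu$, but do not depend on their signs. We will see that an embedding must devote coordinates to many of the $b_\nu$, and that these coordinates detect the signs. The following statement, a form of the Borsuk–Ulam theorem for Stiefel manifolds [6], then forces each such $b_\nu$ to occupy many coordinates for some value of the parameter.

**Proposition 6.** *Let $1\le d\le r\le m$ and $m\ge2d$. Let $V$ be the space of $L$-tuples of orthonormal $r$-frames in $\mathbb R^m$, and let $b_\nu$ run over the first $d$ vectors of each frame. Let $z_\nu:V\to\mathbb R^N$ be continuous, odd in $b_\nu$, and even in every other vector of the frames. Then at some point of $V$, each $z_\nu$ is either zero or has more than $d$ nonzero coordinates.*

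*Proof.* Let $P$ be the quotient of $V$ by all sign changes. Let $\ell_\nu$ be the line bundle over $P$ spanned by $b_\nu$, and $\omega_\nu$ its first Stiefel–Whitney class [12]. The manifold $P$ is a tower of projective bundles, in which the $i$th vector of a frame contributes the fibre $\mathbb{RP}^{m-i}$. Since $d\le m-i$ for $i\le d$, the Leray–Hirsch theorem shows that $\prod_\nu\omega_\nu^d\ne0$. This is the top class of $\bigoplus_\nu\ell_\nu^{\oplus d}$, so every section of that bundle has a zero.

Let $\Gamma$ be a $d\times N$ Vandermonde matrix, so that any set of at most $d$ of its columns is independent. The maps $\Gamma z_\nu$ define a section of the bundle, and a zero of this section is the required point. ∎

We will use the odd continuous functions $\psi_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$.

*Proof of Theorem 3.* We may assume $d=\lfloor n/2\rfloor\ge1$. Normalize the embedding so that $h_b(x)/D\le\|T_bx\|_1\le h_b(x)$. For $j\le d$ and $a\le N$ put

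$$y_{aj}=(T_bb_j)_a,\qquad r_a=\sum_{j\le d}|y_{aj}|,\qquad z_j=\big(\psi_{\tau r_a}(y_{aj})\big)_{a\le N},$$

where $\tau=1/(4D^2)$. Then $\sum_ar_a\le d$, and the $z_j$ together have at most $N/\tau$ nonzero coordinates.

Let $S=\{j:z_j=0\}$. Averaging over independent random signs,

$$\frac{|S|}D\le E\Big\|\sum_{j\in S}\pm T_bb_j\Big\|_1\le\sum_a\Big(\sum_{j\in S}y_{aj}^2\Big)^{1/2}\le\tau^{1/2}\sum_ar_a\le\frac d{2D}.$$

So for every $b$, at least $d/2$ of the $z_j$ are nonzero. Apply Proposition 6 with $L=1$ and $r=m=n$. It gives $d^2/2\le N/\tau$. ∎

For Theorem 2 we superpose about $\varepsilon^{-2}$ frames, and attach labels to their vectors so that they can be told apart. Let $1\le L\le d\le n/6$ be integers, and put

$$J=\{(i,j)\in\mathbb Z_d^2:\ j-i\in\{1,\dots,L\}\},\qquad|J|=dL.$$

Let $V$ be the set of all $b=(b_{ij})_{(i,j)\in J}$, $b_{ij}\in\mathbb R^{2d}$, such that the $d$ vectors with any given value of $j-i$ are orthonormal. Write vectors of $\mathbb R^{6d}=(\mathbb R^d)^4\times\mathbb R^{2d}\subset\mathbb R^n$ as $v=(v^{(1)},\dots,v^{(5)})$. Set

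$$u_{ij}^\pm=(e_i,e_j,e_i,e_j,\pm b_{ij}),$$

$$h_b(x)=5L\sqrt d\,|x|+\sum_{(i,j)\in J}\big(|\langle u_{ij}^+,x\rangle|+|\langle u_{ij}^-,x\rangle|\big).$$

These are $L_1$-norms. They form a framed family over the quotient of $V$ by sign changes, which is a compact smooth manifold of dimension at most $2d^2L$. For a fixed sign and a fixed value of $j-i$, the $u_{ij}^\pm$ are orthogonal of length $\sqrt5$. Hence

$$5L\sqrt d\,|x|\le h_b(x)\le10L\sqrt d\,|x|.\tag{8}$$

For a unit vector $v\in\mathbb R^{6d}$ and $S\subset J$, put

$$y_{ij}(v)=v_i^{(3)}v_j^{(4)}\langle b_{ij},v^{(5)}\rangle,\qquad Q_S(v)=\sum_{(i,j)\in S}v_i^{(1)}v_j^{(2)}y_{ij}(v)^2.$$

Then, using the Cauchy–Schwarz inequality for the second estimate,

$$\sum_Jy_{ij}(v)^2\le1,\qquad|Q_S(v)|\le\max_S|y_{ij}(v)|.\tag{9}$$

The next proposition shows that $Q_S(v)$ can be read off approximately from the function $|\langle v,\cdot\rangle|$.

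**Proposition 7.** *Let $b\in V$, $S\subset J$, $0<\kappa\le1$ and $\theta=\kappa L^{-1/2}$. There are random vectors $x_\pm\in\mathbb R^{6d}$ with $E|x_\pm|\le C\sqrt d$ such that, for every unit vector $v$,*

$$\Big|E|\langle v,x_+\rangle|-E|\langle v,x_-\rangle|-c_0\theta Q_S(v)\Big|\le C\kappa\theta,$$

*where $c_0\ne0$ is universal.*

*Proof.* Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^{6d}$, and let $H(z)=z^2-1$. Define a $d\times d$ matrix $Z$ by

$$Z_{ij}=H(g_i^{(3)})\,H(g_j^{(4)})\,H(\langle b_{ij},g^{(5)}\rangle)\qquad\text{for }(i,j)\in S,$$

and $Z_{ij}=0$ otherwise. Its entries are orthogonal in $L_2$, with $EZ_{ij}^2\le8$. Put

$$x_\pm=g+g'\pm\theta(Zg^{(2)},0,0,0,0).$$

Then $E|x_\pm|\le(12d)^{1/2}+\theta(8dL)^{1/2}\le C\sqrt d$.

Condition on $g^{(3)},g^{(4)},g^{(5)}$. The variable $\langle v,x_\pm\rangle$ is then Gaussian, with mean $\zeta=\sum_{a\ge3}\langle v^{(a)},g^{(a)}\rangle$ and variance $\sigma\pm2\theta\alpha+\theta^2\beta\ge1$, where

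$$\sigma=1+|v^{(1)}|^2+|v^{(2)}|^2,\qquad\alpha=\langle v^{(1)},Zv^{(2)}\rangle,\qquad\beta=|Z^{T}v^{(1)}|^2.$$

Let $\phi_s$ be the density of $N(0,s)$. The derivative in $s$ of the first absolute moment of $N(\zeta,s)$ is $\phi_s(\zeta)$, and $|\partial_s\phi_s(\zeta)|\le C$ for $s\ge1$. So the difference of the two conditional expectations is $4\theta\alpha\phi_\sigma(\zeta)$, up to an error at most

$$C\theta|\alpha|(\theta|\alpha|+\theta^2\beta).$$

By orthogonality, $E\alpha^2\le8$ and $E\beta\le8L$. The variable $\beta$ is a nonnegative Gaussian polynomial of degree at most 12, so its $L_2$ and $L_1$ norms are equivalent [8, Chapter 5]. The expected error is therefore at most $C(\theta^2+\theta^3L)\le C\kappa\theta$.

For the main term, integrate by parts twice in each of the three orthogonal directions that occur in $Z_{ij}$. Since $\zeta$ has variance $2-\sigma$, we get for $(i,j)\in S$

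$$E\big(Z_{ij}\phi_\sigma(\zeta)\big)=y_{ij}(v)^2\,E\phi_\sigma^{(6)}(\zeta)=y_{ij}(v)^2\,\phi_2^{(6)}(0).$$

The result follows with $c_0=4\phi_2^{(6)}(0)\ne0$. ∎

*Proof of Theorem 2.* Assume $\varepsilon^2L\le1$. Take a $(1+\varepsilon)$-embedding of $h_b$ into $l_1^N$, restrict it to $\mathbb R^{6d}$, and let $v_1,\dots,v_N$ be its rows. On $\mathbb R^{6d}$ write

$$\sum_a|\langle v_a,x\rangle|-h_b(x)=\int|\langle v,x\rangle|\,d(\mu_1-\mu_2)(v).\tag{10}$$

Here $\mu_1$ gives mass $|v_a|$ to $v_a/|v_a|$ for each nonzero row. The measure $\mu_2$ is a multiple of the uniform measure on the sphere, plus mass $\sqrt5$ at each $u_{ij}^\pm/\sqrt5$. Taking $x$ Gaussian and using (8), we see that both measures have total mass at most $CdL$.

The left side of (10) is at most $10\varepsilon L\sqrt d\,|x|$ in absolute value. Integrating the inequality of Proposition 7, with $\kappa=(\varepsilon^2L)^{1/4}$, gives for every $S\subset J$

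$$\Big|\int Q_S\,d(\mu_1-\mu_2)\Big|\le CdL\Big(\frac{\varepsilon\sqrt L}\kappa+\kappa\Big)\le CdL(\varepsilon^2L)^{1/4}.\tag{11}$$

For $\tau>0$, define $z_{ij}\in\mathbb R^N$ by

$$(z_{ij})_a=|v_a|\,\psi_\tau\big(y_{ij}(v_a/|v_a|)\big),$$

with the value 0 when $v_a=0$. By (9), these vectors together have at most $\tau^{-2}N$ nonzero coordinates.

Take $S=\{(i,j):z_{ij}=0\}$. By (9), $|\int Q_S\,d\mu_1|\le C\tau dL$. On the other hand, $Q_S$ is odd in $v^{(1)}$, so its spherical mean is zero. At $u_{ij}^\pm/\sqrt5$ it equals $5^{-4}$ if $(i,j)\in S$, and 0 otherwise. Thus $\int Q_S\,d\mu_2=2\cdot5^{-7/2}|S|$, and (11) yields

$$|S|\le CdL\big(\tau+(\varepsilon^2L)^{1/4}\big).$$

Fix universal constants $\tau>0$ and $0<c_1\le1/6$ so small that $|S|\le dL/2$ whenever $\varepsilon^2L\le c_1$. Under this condition at least $dL/2$ of the $z_{ij}$ are nonzero. So a single norm $h_b$ already requires

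$$N\ge\tau^2dL/2.\tag{12}$$

For an embedding of the whole family, the rows are continuous in $b$ and unchanged by sign changes. The $z_{ij}$ then satisfy the hypotheses of Proposition 6, with $r=d$ and $m=2d$, and we obtain

$$N\ge\tau^2d^2L/2.\tag{13}$$

It remains to choose $d$ and $L$. Put $\varepsilon_0=c_1^{1/2}$, $d_0=\lfloor n/6\rfloor$ and $L_0=\lfloor c_1\varepsilon^{-2}\rfloor$. The hypothesis $n^{-1/2}\le\varepsilon\le\varepsilon_0$ gives $1\le L_0\le d_0$. With $d=d_0$ and $L=L_0$, (12) gives $N\ge c\varepsilon^{-2}n$ for a single norm. This also covers $k\le1$.

If $2\le k<2d_0^2$, take $L=1$ and $d=\lfloor(k/2)^{1/2}\rfloor$. If $k\ge2d_0^2$, take $d=d_0$ and $L=\min(L_0,\lfloor k/(2d_0^2)\rfloor)$. In both cases $2d^2L\le k$, and (13) gives $N\ge c\min(k,\varepsilon^{-2}n^2)$. Using whichever example gives the larger bound proves (5).

For the last assertion, let $P=\mathbb{RP}^k$, and let $X_t$ be the Euclidean sum of the line $t$ and $\mathbb R^{n-1}$. If this bundle injects into $P\times\mathbb R^N$, its complement has total Stiefel–Whitney class $1+\omega+\dots+\omega^k$, where $\omega$ generates $H^1(P;\mathbb Z_2)$. Hence $N-n\ge k$. Together with (12), this gives $N(n,k,\varepsilon)\ge c(\varepsilon^{-2}n+k)$. ∎

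## 5. FURTHER COMMENTS

Theorem 1 applies to tangent bundles. Let a compact smooth $n$-manifold carry a continuous Finsler norm whose tangent spaces embed isometrically into $L_1$. For $0<\varepsilon\le1$, this norm is within a factor $1+\varepsilon$ of $\sum_{i\le N}|\xi_i|$, where the $\xi_i$ are globally defined continuous 1-forms and $N\le C\varepsilon^{-2}n$. The bound (3) would require $C\varepsilon^{-2}n^2$ forms.

For framed families, the dependence on $k$ eventually stops. Let $N^*(n,\varepsilon)$ be the least $N$ for which a $(1+\varepsilon)$-embedding into $l_1^N$ can be assigned continuously to all $L_1$-norms on $\mathbb R^n$. Here norms carry the topology of uniform convergence on the sphere.

**Proposition 8.** *For $0<\varepsilon\le1/2$, we have $N^*(n,\varepsilon)\le C(n/\varepsilon)^7$.*

*Proof.* The John ellipsoid depends continuously on the norm. It therefore suffices to treat the convex set $\mathcal K$ of $L_1$-norms with $|x|\le h(x)\le\sqrt n|x|$. Give $\mathcal K$ the metric $\delta(h,h')=\sup_{x\ne0}|\log(h(x)/h'(x))|$. By (2) and rounding of matrix entries, for $0<r\le1/2$ the set $\mathcal K$ has an $r$-net of cardinality at most $e^{\Lambda(r)}$, where $\Lambda(r)=Cn^2r^{-2}\log(n/r)$.

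We use exponential shifts, as in [10]. Let $h_1,\dots,h_m$ be such a net for $r=\varepsilon$, and put $\tau=\varepsilon/\log(4m)$. Let $\xi_j$ be independent exponential variables of mean $\tau$, and put $F_j(h)=\xi_j-\delta(h,h_j)$. With probability at least $3/4$, all $\xi_j\le\varepsilon$.

For fixed $h$, the probability that more than $k$ of the $F_j(h)$ lie within $3\tau$ of their maximum is at most $(1-e^{-3})^k$. To see this, condition on the $(k+1)$st largest value and on the $k$ indices whose values exceed it. The $k$ excesses are independent, and each stochastically dominates an exponential variable of mean $\tau$.

Take $k=\lceil C\Lambda(\tau)\rceil$. By a union bound we can fix shifts $\xi_j\le\varepsilon$ for which this event occurs at no point of a $\tau$-net. The $F_j$ are 1-Lipschitz, so for every $h\in\mathcal K$ at most $k$ of the numbers

$$\big(F_j(h)-\max_iF_i(h)+\tau\big)_+$$

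are nonzero. If the $j$th is nonzero, then $\delta(h,h_j)\le3\varepsilon$.

Normalize these numbers to have sum 1. This defines a continuous map $\varphi$ from $\mathcal K$ to the $(k-1)$-skeleton of a simplex, with $\delta(h,\sum_j\varphi_j(h)h_j)\le3\varepsilon$. Apply Theorem 1 to the family $\sum_jt_jh_j$ over that skeleton, compose with $\varphi$, and rescale. The distortion is $1+C\varepsilon$, and $k\le C(n/\varepsilon)^6\log^3(n/\varepsilon)$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. ∎

For $n^{-1/2}\le\varepsilon\le\varepsilon_0$ we therefore have

$$c\varepsilon^{-2}n^2\le N^*(n,\varepsilon)\le C(n/\varepsilon)^7.$$

In this range, Theorems 1 and 2 give the exact order for general families for every $k$, and for framed families when $k\le\varepsilon^{-2}n^2$. We have not determined the order of $N^*(n,\varepsilon)$.
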